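# Optimal Regret in Partially Observable Contextual Bandits: $T^{2/5}$ Uniformly and $\log^{3/2}T$ Instance-wise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a partially observable contextual bandit, each arm has its own reward parameter and a hidden context that is seen through a noisy linear sensor. Park and Faradonbeh (2024) state that Thompson sampling has regret $\mathcal O(\log^{5.5}T)$ in this model, assuming sub-Gaussian tails and a margin condition on the normalized observations. We determine what can be achieved under those assumptions. (i) The minimax regret is $\Theta(T^{2/5})$, so no policy has a poly-logarithmic bound in terms of the constants of their theorem. (ii) If the constant may depend on the instance, the optimal rate is $\Theta(\log^{3/2}T)$. One policy attains it without any diversity assumption, and every policy suffers it on some fixed instance at all large horizons. (iii) On a fixed, bounded instance with two arms, Thompson sampling almost surely has regret $\Omega(T^{1/3})$, which refutes the stated bound. The rates in (i) and (ii) are sharp up to constant factors.

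## 1 Introduction

Contextual bandits model repeated decisions that are informed by side information. When this information comes from a sensor, a policy must rank the arms using noisy transformations of their contexts. Park and Faradonbeh (2024), henceforth PF, study this problem with arm-specific reward parameters. Their Theorem 2 states a regret bound of order $\log^{5.5}T$ for Thompson sampling. We ask for the best rate that their assumptions allow.

Logarithmic regret with continuous contexts usually rests on two conditions. A *margin* condition makes near-ties between arms rare. A *diversity* condition makes the contexts on which an arm is optimal span the whole space. Under both, Goldenshluger and Zeevi (2013) obtain the optimal rate $\log T$, and Bastani and Bayati (2020) and Song and Zhou (2022) extend and sharpen this result. Lee et al. (2025) require diversity only of the optimal arm, and Kim and Oh (2024) treat unbounded contexts through a condition on their density. Without diversity, Hao et al. (2020) handle finitely many contexts, and Papini et al. (2021) obtain $\widetilde{\mathcal O}(T^{1/\alpha})$ for margin exponents $\alpha>2$. Dasarathy et al. (2026) prove a lower bound for a different observation model, in which coordinates are missing.

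The setting of PF differs from the usual one in three ways. It assumes no diversity, it allows unbounded observations, and its margin condition, of exponent one, measures gaps *relative to the norm of the observations*. To our knowledge, the published lower bounds for this margin exponent are logarithmic in $T$. Apart from the claim of PF, the best applicable upper bound we know is $\widetilde{\mathcal O}(\sqrt T)$ (Abbasi-Yadkori et al., 2011).

We find the optimal rate under both readings of their theorem. If the bound may depend only on the constants in the assumptions, the rate is $T^{2/5}$. If it may depend on the whole instance, the rate is $\log^{3/2}T$. The first exponent comes from very small observations and the second from very large ones.

We also show that Thompson sampling has polynomial regret on one fixed instance, so the theorem of PF fails under either reading. Earlier negative results for Thompson sampling concern the constant in front of $\log T$ (Lattimore and Szepesvári, 2017) or high dimensions (Hamidi and Bayati, 2020). Our example is two-dimensional, and the failure lasts forever.

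Several of our tools are borrowed. The use of a forced-sample estimator together with a finer one is due to Goldenshluger and Zeevi (2013). We store only informative rounds, as do Zhang et al. (2023), and vary confidence levels to remove logarithms, as do Audibert and Bubeck (2009) and Li et al. (2019). The latter also use nested ternary intervals in a lower bound for non-stochastic contexts. Curvature ties information to regret in Rusmevichientong and Tsitsiklis (2010). The new ingredients are the hard instances, a separate learner for each scale of the observation norm, and a span test that replaces diversity.

Section 2 formulates the problem, Section 3 presents the policies, and Section 4 states the results. Section 5 gives the hard instances and Section 6 concludes. Complete proofs are in the appendices.

We write $[N]=\{1,\dots,N\}$ and $\|u\|_M=\sqrt{u^\top Mu}$. The $j$-th coordinate of $u$ is $[u]_j$, the pseudo-inverse of $M$ is $M^+$, and its column space is $\mathrm{col}(M)$.

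## 2 Problem Formulation

There are $N\ge2$ arms. At time $t$, arm $i$ has a hidden context $x_i(t)\in\mathbb R^{d_x}$, an observation $y_i(t)\in\mathbb R^{d_y}$, and a reward $r_i(t)$:
$$y_i(t)=Ax_i(t)+\xi_i(t),\qquad r_i(t)=x_i(t)^\top\mu_i+\varepsilon_i(t).$$
All contexts and noises are independent and centered, and their laws do not change with time. The covariance matrices $\Sigma_x,\Sigma_\xi$ are positive definite, and $\lambda_m=\lambda_{\min}(\Sigma_\xi)$. The coordinates of $y_i(t)$ are $c_y$-sub-Gaussian, and $\varepsilon_i(t)$ is $R_1$-sub-Gaussian. A policy sees $y(t)=(y_1(t),\dots,y_N(t))$, pulls an arm $a(t)$, and receives that arm's reward. We omit $t$ for a generic round.

Let $y_i^\top\eta_i$ be the best linear predictor of $x_i^\top\mu_i$ from $y_i$, with $\|\eta_i\|\le c_\eta$. The optimal arm is $a^\star=\arg\max_i y_i^\top\eta_i$. PF treat the optimality regions as mutually exclusive, and accordingly we take $a^\star$ to be almost surely unique. The loss and the regret are
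$$\ell(t)=y_{a^\star(t)}(t)^\top\eta_{a^\star(t)}-y_{a(t)}(t)^\top\eta_{a(t)},\qquad \mathrm{Regret}(T)=\sum_{t=1}^T\ell(t).$$
Let $p_i=\mathbb P(a^\star=i)$, and let $p^+_{\min}$ be the smallest positive $p_i$. The following assumptions are those of PF.

**Assumption 1 (Margin Condition).** For all $i$ with $p_i>0$, all $j\ne i$, and all $u>0$,
$$\mathbb P\big(0<y_i^\top\eta_i-y_j^\top\eta_j\le u\|y\|\ \big|\ a^\star=i\big)\le Cu .$$

**Assumption 2 (Sub-Gaussianity).** For all $i$ and all $\lambda\in\mathbb R$,
$$\mathbb E\big[e^{\lambda(x_i^\top\mu_i-y_i^\top\eta_i)}\,\big|\,y_i\big]\le e^{\lambda^2R_2^2/2}.$$

Thus $\zeta_i=r_i-y_i^\top\eta_i$ is $R$-sub-Gaussian given $y$, where $R^2=R_1^2+R_2^2$.

**Remark 1.** As printed in PF, Assumption 2 ranges over all pairs $(\mu,\eta)$, which no nondegenerate model satisfies. We state it for the true pairs, as PF explain and use it.

Define the normalized gap
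$$g=\min_{j\ne a^\star}\frac{y_{a^\star}^\top\eta_{a^\star}-y_j^\top\eta_j}{\|y\|}.$$
PF use a constant $\kappa$ such that $\mathbb P(g>\kappa\mid a^\star=i)>1/2$. By a union bound, $\kappa=1/(2NC)$ qualifies. Their Theorem 2 states that Thompson sampling with dispersion $v\ge R$ satisfies, with probability at least $1-\delta$,
$$\mathrm{Regret}(T)=\mathcal O\left(\frac{vNd_y^4}{(p^+_{\min})^2\kappa^5}\log^{5.5}\frac{TNd_y}{\delta}\right).\tag{1}$$

**Definition 1 (Instance Class).** $\mathcal M(H)$ is the set of instances as above in which each of $N$, $d_x$, $d_y$, $c_y$, $c_\eta$, $R$, $C$, $1/\lambda_m$ and $1/p^+_{\min}$ is at most $H$.

Every instance belongs to some $\mathcal M(H)$, and $H$ controls every model constant in (1) and in its proof. Since $\mathbb E\,\mathrm{Regret}(T)^2=\mathcal O(T^2)$, a bound that holds with $\delta=T^{-2}$ also holds in expectation, up to an additive constant.

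We need one more quantity, which does not appear in PF.

**Definition 2 (Optimal Design).** Let $\Gamma_i=\mathbb E[y_iy_i^\top\mathbb I(a^\star=i)]$, and let $\lambda_\star$ be the smallest *nonzero* eigenvalue among $\Gamma_1,\dots,\Gamma_N$.

Diversity means that the matrices $\Gamma_i$ are nonsingular. We do not assume this, and $\lambda_\star>0$ holds by definition.

## 3 Policies with Partial Contextual Observations

The Thompson sampling policy of PF maintains
$$B_i(t)=I+\sum_{\tau<t:\,a(\tau)=i}y_i(\tau)y_i(\tau)^\top,\qquad \widehat\eta_i(t)=B_i(t)^{-1}\sum_{\tau<t:\,a(\tau)=i}y_i(\tau)r_i(\tau).$$
It draws $\widetilde\eta_i(t)\sim\mathcal N(\widehat\eta_i(t),v^2B_i(t)^{-1})$ and pulls the maximizer of $y_i(t)^\top\widetilde\eta_i(t)$.

Our first policy is designed for the worst case. It computes pilot estimates, and then runs a separate optimistic learner on each dyadic shell of $\|y\|$. It is greedy on the innermost shell and becomes more optimistic as the norm grows.

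> **Algorithm 1: Optimism on shells** (inputs $T$ and $H$)
>
> 1. Set $m=\lceil T^{2/5}\rceil$, $h=m^{-1/2}$, and $\epsilon_k=2^{k/3}h^2$.
> 2. Pull each arm $m$ times. Let $\check\eta_i$ be its least-squares estimate, projected onto the ball of radius $H$.
> 3. Set $B_{ik}=mI$ and $b_{ik}=m\check\eta_i$ for all $i$ and all $k\ge0$.
> 4. In each later round, find the least $k\ge0$ with $\|y\|\le2^kh$. If $2^k>m$, pull arm 1. Otherwise:
>    - Set $\widehat\eta_{ik}=B_{ik}^{-1}b_{ik}$ and $w_i=\|y_i\|_{B_{ik}^{-1}}$.
>    - Pull $a=\arg\max_i\,(y_i^\top\widehat\eta_{ik}+kw_i)$.
>    - If $w_a>\epsilon_k$, *store* the round by adding $y_ay_a^\top$ to $B_{ak}$ and $y_ar_a$ to $b_{ak}$.

Our second policy is designed for a fixed instance. Almost surely, arm $i$ is optimal only when $y_i\in\mathrm{col}(\Gamma_i)$. It therefore suffices to identify this subspace and to estimate $\eta_i$ accurately on it. The policy needs neither the horizon nor any model constant.

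> **Algorithm 2: Greedy selection within learned spans**
>
> For epochs $k=1,2,\dots$:
>
> 1. Pull each arm $\lceil\sqrt k\rceil$ times. Let $\check\eta_i$ be its least-squares estimate from all forced pulls so far. Set $\gamma_k=k^{-1/8}$.
> 2. Set $G_i=\sum y_iy_i^\top$ and $\bar\eta_i=G_i^+\sum y_ir_i$, summing over the rounds of epoch $k-1$ that were clear for $i$. Empty sums are zero.
> 3. Play $2^k$ *regular* rounds as follows.
>    - If $y_i^\top\check\eta_i-y_j^\top\check\eta_j>2\gamma_k\|y\|$ for all $j\ne i$, call the round *clear for $i$* and pull arm $i$.
>    - If the round is clear for no arm, maximize $y_i^\top\bar\eta_i$ over the arms with $y_i\in\mathrm{col}(G_i)$. If there is no such arm, pull arm 1.

## 4 Theoretical Performance Analyses

The first result concerns bounds that depend only on the constants in the assumptions.

**Theorem 1 (Minimax Regret).** There is an absolute constant $c>0$ such that, for all $H\ge150$ and $T\ge1$,
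$$c\,T^{2/5}\ \le\ \inf_{\text{policies}}\ \sup_{\mathcal M(H)}\ \mathbb E\,\mathrm{Regret}(T)\ \le\ K(H)\,T^{2/5}.$$
Algorithm 1 attains the upper bound. The lower bound holds with $N=d_x=d_y=2$ and bounded observations, even if the policy knows everything except the sign of one coordinate of $\mu_1$.

So no change of policy, and no change of the powers in (1), can make that bound hold uniformly.

The lack of diversity does not by itself explain the exponent $2/5$. For unnormalized gaps, the usual analysis of optimism gives $\widetilde{\mathcal O}(1/\epsilon+T\epsilon^2)$ for every $\epsilon>0$, and hence $\widetilde{\mathcal O}(T^{1/3})$. Normalizing the gaps makes the problem polynomially harder.

**Proof Outline.** In the hard instance, a fraction of order $h$ of the rounds have observations of size $h$ and a gap of $h^2$. The sign of this gap is that of an unknown parameter $\theta=\pm h$. Small observations supply information $\mathcal O(Th^5)$ about the sign. Large observations can reveal it, but at a regret of order $h^{-2}$. Not learning it costs order $Th^3$, and $h\asymp T^{-1/5}$ gives the lower bound. For the upper bound, shell $k$ contributes $\mathcal O((k+1)^22^{-k/3}T^{2/5})$, which is summable. Details are in Appendix B. $\square$

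Poly-logarithmic regret becomes possible once the constant may also depend on $\lambda_\star$.

**Theorem 2 (Instance-wise Regret).**

(a) On every instance in $\mathcal M(H)$ and for all $T\ge2$, Algorithm 2 satisfies
$$\mathbb E\,\mathrm{Regret}(T)\le K(H,\lambda_\star)\log^{3/2}T.$$

(b) There is an absolute constant $c>0$ such that, for every policy, some fixed instance in $\mathcal M(150)$ with $N=d_y=2$ and $\Gamma_1,\Gamma_2\succeq I/6$ has
$$\mathbb E\,\mathrm{Regret}(T)\ge c\log^{3/2}T\qquad\text{for all }T\ge9 .$$

Thus the exponent $5.5$ can be lowered to $3/2$, and no further. The instances in (b) are diverse, so adding a diversity assumption does not restore the classical rate $\log T$.

**Proof Outline.** Clear rounds identify $\mathrm{col}(\Gamma_i)$ exactly, and give squared error $\mathcal O(1/t)$ on it. The margin condition converts this into a loss of $\mathcal O(\sqrt{\log t}/t)$, where the square root bounds the observation norm. Conversely, sub-Gaussian tails allow norms of order $\sqrt k$ on the $k$-th generation of gaps of a Cantor set. If the parameter lies in that set, near-ties at time $t$ have norm of order $\sqrt{\log t}$. We choose its ternary digits one at a time against the policy. Details are in Appendix C. $\square$

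**Corollary 1.** For $H\ge150$, the minimax expected regret over the instances of $\mathcal M(H)$ with $\lambda_\star\ge1/H$ is $\Theta(\log^{3/2}T)$.

This follows from (a), and from (b) applied to the policy chosen for horizon $T$. The last result shows that Thompson sampling misses the instance-wise rate by a polynomial factor.

**Theorem 3 (Thompson Sampling).** There is a fixed instance in $\mathcal M(150)$, with $N=d_x=d_y=2$ and bounded observations, such that for every $v>0$ there is $c_v>0$ for which Thompson sampling satisfies
$$\mathbb P\big(\mathrm{Regret}(T)<c_vT^{1/3}\big)=\mathcal O(T^{-2}).$$
In particular, $\liminf_{T\to\infty}T^{-1/3}\,\mathrm{Regret}(T)\ge c_v$ almost surely.

This contradicts Theorem 2 and Corollary 1 of PF, whatever their hidden constants depend on.

**Proof Outline.** On this instance, every policy satisfies
$$[B_1(t)]_{22}\le1+\mathrm{Regret}(t-1).\tag{2}$$
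While the regret is below $T^{1/3}$, one sampled coordinate therefore fluctuates by at least order $T^{-1/6}$. This causes losses of order $T^{-1/3}$ in a fraction of order $T^{-1/3}$ of the rounds. Details are in Appendix D. $\square$

**Remark 2.** Lemma 4 of PF asserts that $\lambda_{\min}(B_i(t))$ grows linearly in the number of pulls of arm $i$. Its proof conditions on $a(t)$, and then treats $\xi_i(t)$ as still having covariance $\Sigma_\xi$. But $a(t)$ depends on $\xi_i(t)$. On our instance, (2) shows that the conclusion of the lemma is incompatible with sublinear regret.

## 5 Explicit Instances

All three instances have two arms, $d_y=2$, and standard Gaussian reward noise. Their observations are
$$y_i=z_i+\xi_i'+\xi_i .$$
Here $\xi_1,\xi_1',\xi_2,\xi_2'$ are independent draws from a bounded, centered law $\nu$. The vectors $z_1,z_2$ are centered, i.i.d., and independent of those draws. Any $\eta_1,\eta_2$ can be realized in the model of Section 2:

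- If $z_i\equiv0$, take $x_i=\xi_i'$, $A=I_2$, and $\mu_i=2\eta_i$.
- Otherwise, take $x_i=(\xi_i',z_i)\in\mathbb R^4$, $A=[I_2\ \ I_2]$, and $\mu_i=(2\eta_i,\eta_i)$.

In both cases, $x_i^\top\mu_i-y_i^\top\eta_i=(\xi_i'-\xi_i)^\top\eta_i$. Swapping $\xi_i$ and $\xi_i'$ preserves $y_i$ and changes the sign of this bounded variable, so it is centered given $y_i$. Hence $y_i^\top\eta_i$ is both the best linear predictor and the conditional mean reward. Assumption 2 follows from Hoeffding's lemma.

Below, $U$ and $U_i$ are uniform on $[0,1]$, and $\sigma$ and $\sigma_i$ are independent uniform signs.

**Instance I (small observations).** Let $0<h\le1/20$, $z_i=0$, $\eta_2=(-1,1/2)$, and $\eta_1=(1,\theta)$ with $\theta\in\{h,-h\}$. The law $\nu$ is as follows.

| Point | $(h,0)$ | $(-3h,\pm h)$ | $(\beta,0)$ | $(-4,\pm1)$ |
|---|---|---|---|---|
| Probability | $1/2-h$ | $h/2$ each | $2/5$ | $1/20$ each |

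The choice $\beta=1-\frac54h+10h^2\in[0.93,1]$ makes $\nu$ centered.

**Instance II (large observations).** Let $\nu$ be the equal mixture of the point mass at $0$ and the uniform law on $[-1,1]^2$. Let $n(u)$ be the step at which $u$ is removed in the construction of the middle-thirds Cantor set, so that $\mathbb P(n(U)=k)=2^{k-1}3^{-k}$. For $\theta\in[0,1]$, set
$$z_i=\sigma_i\sqrt{n(U_i)}\,(-U_i,1),\qquad\eta_1=(1,\theta),\qquad\eta_2=0.$$

**Instance III (a parabola).** Let $z_i=0$, $\eta_1=(1,0)$, and $\eta_2=(-1,0)$. A draw from $\nu$ equals $(1,0)$ with probability $4/5$. Otherwise it is *active* and equals $(-3-2U,\ \sigma\sqrt U)$.

## 6 Concluding Remarks and Future Work

Under the assumptions of PF, the optimal regret is $T^{2/5}$ uniformly and $\log^{3/2}T$ instance-wise. Thompson sampling can have polynomial regret even on a fixed instance. A poly-logarithmic guarantee needs a quantity beyond those in (1), and $\lambda_\star$ suffices.

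The sensing noise in our instances has atoms, which the assumptions permit. The examples do not rule out a bound like (1) under further regularity, such as Gaussian sensing noise. They also do not address the shared-parameter setting. We have not optimized the dependence on $N$ and $d_y$, and we leave open the joint dependence on $T$ and $\lambda_\star$.

## References

- Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- H. Bastani and M. Bayati. Online decision making with high-dimensional covariates. *Operations Research*, 2020.
- G. Dasarathy, V. Gattani, and L. Jain. Stochastic linear bandits with partially observed actions. arXiv:2607.08971, 2026.
- A. Goldenshluger and A. Zeevi. A linear response bandit problem. *Stochastic Systems*, 2013.
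- N. Hamidi and M. Bayati. On frequentist regret of linear Thompson sampling. arXiv:2006.06790, 2020.
- B. Hao, T. Lattimore, and C. Szepesvári. Adaptive exploration in linear contextual bandit. *AISTATS*, 2020.
- S.-J. Kim and M.-h. Oh. Local anti-concentration class: Logarithmic regret for greedy linear contextual bandit. *NeurIPS*, 2024.
- T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.
- H. Lee, T. Hwang, and M.-h. Oh. Lasso bandit with compatibility condition on optimal arm. *ICLR*, 2025.
- Y. Li, Y. Wang, and Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. *COLT*, 2019.
- M. Papini, A. Tirinzoni, M. Restelli, A. Lazaric, and M. Pirotta. Leveraging good representations in linear contextual bandits. *ICML*, 2021.
- H. Park and M. K. S. Faradonbeh. Thompson sampling in partially observable contextual bandits. arXiv:2402.10289, 2024.
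- P. Rusmevichientong and J. N. Tsitsiklis. Linearly parameterized bandits. *Mathematics of Operations Research*, 2010.
- Y. Song and M. Zhou. Truncated LinUCB for stochastic linear bandits. arXiv:2202.11735, 2022.
- W. Zhang, J. He, Z. Fan, and Q. Gu. On the interplay between misspecification and sub-optimality gap in linear contextual bandits. *ICML*, 2023.

## Organization of Appendices

Appendix A collects auxiliary lemmas, and Appendices B, C and D prove Theorems 1, 2 and 3. We write $d=d_y$, and $\Delta=y_1^\top\eta_1-y_2^\top\eta_2$ when there are two arms. The positive constants $K,c$ may change from line to line. Unless stated otherwise, they depend only on $H$.

## A Auxiliary Lemmas

A union bound over coordinates gives $\mathbb P(\|y\|>L)\le Ke^{-cL^2}$. Also, $\ell\le2c_\eta\|y\|$ in every round.

**Lemma 1.** For any $u,L\ge0$ and any choice of arm,
$$\mathbb E\big[\ell\,\mathbb I(\ell\le u\|y\|,\ \|y\|\le L)\big]\le NCLu^2 .$$
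The same holds conditionally on earlier rounds when $u$ is determined by them.

*Proof.* If $0<\ell\le u\|y\|$, then $g\le u$. Assumption 1 and uniqueness of $a^\star$ give $\mathbb P(g\le u)\le NCu$. Finally, $y$ is independent of earlier rounds. $\square$

**Lemma 2.** Let $u_1,\dots,u_n$ be i.i.d. vectors in a subspace of $\mathbb R^d$ with orthogonal projection $P$. Suppose $\|u_1\|\le L$ and $\mathbb E u_1u_1^\top\succeq\lambda P$. Then $\sum_ju_ju_j^\top\succeq n\lambda P/2$, except with probability at most $2d^2\exp(-n\lambda^2/(8d^2L^4))$.

*Proof.* By Hoeffding's inequality, outside an event of that probability every entry of $n^{-1}\sum_ju_ju_j^\top-\mathbb Eu_1u_1^\top$ is at most $\lambda/(2d)$ in absolute value. This matrix then has norm at most $\lambda/2$, and it vanishes on the orthogonal complement of the subspace. $\square$

**Lemma 3.** The least-squares estimate $\check\eta_i$ from $m$ pulls at predetermined times satisfies
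$$\mathbb P(\|\check\eta_i-\eta_i\|>u)\le Ke^{-cm\min(u^2,1)}.$$

*Proof.* We have $\mathbb Ey_iy_i^\top\succeq\lambda_mI$. Choose $L=L(H)$ with $\mathbb E[\|y_i\|^2\mathbb I(\|y_i\|>L)]\le\lambda_m/2$, and apply Lemma 2 to $y_i\mathbb I(\|y_i\|\le L)$. The Gram matrix then satisfies $G\succeq m\lambda_mI/4$, except with probability $Ke^{-cm}$. Given such observations, each coordinate of $\check\eta_i-\eta_i=G^{-1}\sum y_i\zeta_i$ is sub-Gaussian with variance proxy at most $4R^2/(m\lambda_m)$. A union bound completes the proof. $\square$

**Lemma 4** (Abbasi-Yadkori et al., 2011, Theorem 1). Let $u_t$ be predictable vectors, and let $\zeta_t$ be adapted and conditionally $R$-sub-Gaussian. For $\lambda>0$, put $B_t=\lambda I+\sum_{\tau\le t}u_\tau u_\tau^\top$ and $S_t=\sum_{\tau\le t}u_\tau\zeta_\tau$. For each $s>0$, with probability at least $1-e^{-s}$,
$$\|S_t\|^2_{B_t^{-1}}\le R^2\big(\log\det(B_t/\lambda)+2s\big)\qquad\text{for all }t.$$

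**Lemma 5.** Consider Instance I or II with two values $\theta,\theta'$, and fix a policy. Define
$$D_T=\frac{(\theta-\theta')^2}{2}\,\mathbb E_\theta\sum_{\tau\le T}\mathbb I(a(\tau)=1)\,[2\xi_1'(\tau)+z_1(\tau)]_2^2 .$$
Let $t\le T$. Suppose an event $F$ of positive probability and an arm $b$ are determined by the contexts and sensing noises of round $t$. Then
$$\big|\mathbb P_\theta(a(t)=b\mid F)-\mathbb P_{\theta'}(a(t)=b\mid F)\big|\le\sqrt{D_T/2}.$$

*Proof.* Add the hidden contexts and sensing noises to the history. Given them, the two instances differ only in the mean of the unit-variance Gaussian reward of arm 1. The difference is $(\theta-\theta')[2\xi_1'+z_1]_2$. By the chain rule, the Kullback–Leibler divergence between the histories before round $t$ is at most $D_T$. The contexts and sensing noises of round $t$ are independent of that history, and have the same law in both instances, also given $F$. Pinsker's inequality and data processing give the claim. $\square$

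## B Proof of Theorem 1

### B.1 Lower bound

Take Instance I with $h=T^{-1/5}/20$. The difference $\Delta$ is a sum of four contributions, one from each draw from $\nu$. The points $(h,0)$ and $(\beta,0)$ contribute $h$ and $\beta$. A point $(-3h,\pm h)$ contributes a number in $[-3.5h,-2.5h]$, and a point $(-4,\pm1)$ contributes a number in $[-4.5,-3.5]$. There are three cases.

1. Some draw is $(-4,\pm1)$. Then $\Delta\le-3.5+3=-1/2$. This has probability $1-0.9^4>1/3$.
2. No draw is $(-4,\pm1)$, and some draw is $(\beta,0)$. Then $\Delta\ge0.93-10.5h>0.4$. This has probability $0.9^4-0.5^4>1/3$.
3. All draws are $(h,0)$ or $(-3h,\pm h)$, so $\|y\|\le13h$. If none is of the second type, then $\Delta=4h$. If at least two are, then $\Delta\le-3h$. If exactly one is, then $\Delta=\pm h/2$ when it belongs to arm 2, and $\Delta=\pm\theta h$ when it belongs to arm 1.

Call the last possibility *critical*. Its probability is $2h(1/2-h)^3\in[h/6,h/4]$.

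Since $\|y\|\le17$ always, noncritical rounds have $g>1/50$. Critical rounds have $g\ge h/13$. Hence $\mathbb P(g\le u)\le50u$ for all $u>0$. As $p_1,p_2>1/3$, Assumption 1 holds with $C=150$. The matrix $\Sigma_\xi$ is diagonal with $\lambda_m\ge1/10$, and we may take $c_y=5$, $c_\eta=2$, and $R_2=10$. So both signs of $\theta$ give instances in $\mathcal M(150)$.

Let $\mathcal R_\pm$ be the expected regret under $\theta=\pm h$. By case 1, pulling arm 1 when $\xi_1'=(-4,\pm1)$ costs at least $1/2$. Under $\theta=h$, the expected number of such pulls is therefore at most $2\mathcal R_+$. The expected number of rounds with $\xi'_1=(-3h,\pm h)$ is $Th$. Consequently,
$$D_T\le8h^2\big(2\mathcal R_++Th\cdot h^2\big)\le16h^2\mathcal R_++\tfrac14 .$$

If $\mathcal R_+\ge1/(64h^2)$, the lower bound holds. Otherwise $D_T\le1/2$. In a critical round, the two instances have opposite optimal arms, and a mistake costs $h^2$. By Lemma 5, the two conditional probabilities of a mistake sum to at least $1/2$. Thus
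$$\mathcal R_++\mathcal R_-\ge T\cdot\frac h6\cdot\frac{h^2}2=\frac{T^{2/5}}{96000}.\qquad\square$$

### B.2 Upper bound

In Algorithm 1, $m\le2T^{2/5}$ and $Th^3\le T^{2/5}$. It suffices to bound the expected regret by $K(m+Th^3)$.

The forced pulls cost at most $Km$. Rounds with $2^k>m$ have $\|y\|>1/(2h)$, so together they cost at most
$$2c_\eta T\,\mathbb E\big[\|y\|\,\mathbb I(2h\|y\|>1)\big]\le16c_\eta Th^3\,\mathbb E\|y\|^4 .$$
Now fix a shell $k$ with $2^k\le m$. Since $B_{ik}\succeq mI$, its rounds satisfy
$$w_i\le h\|y\|\le2^kh^2\le1.\tag{3}$$

**Step 1: Stored information.** Fix an arm $i$ and a time. Let $n$ be the number of rounds stored so far for $(i,k)$, let $Z$ be the sum of $w_i^2$ over them, and let $\Lambda=\log\det(B_{ik}/m)$. Each stored round increases $\Lambda$ by $\log(1+w_i^2)$. So (3) gives $Z/2\le\Lambda\le Z$.

The storage rule gives $n\le Z/\epsilon_k^2$, and stored vectors have norm at most $2^kh$. Therefore
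$$\frac Z2\le\Lambda\le d\log(1+n4^kh^4)\le d\log(1+2^{4k/3}Z)\le d\big(k+\sqrt Z\big).$$
Using $d\sqrt Z\le Z/4+d^2$, we obtain the deterministic bounds
$$\Lambda\le Z\le4d^2(k+1),\qquad\sum_{\text{stored}}w_i\le\frac{4d^2(k+1)}{\epsilon_k}.\tag{4}$$

**Step 2: Estimation error.** Let $X=\max_i\|\widehat\eta_{ik}-\eta_i\|_{B_{ik}}$ at the start of a given round. It is determined by earlier rounds. With $S_{ik}=\sum_{\text{stored}}y_i\zeta_i$,
$$\|\widehat\eta_{ik}-\eta_i\|_{B_{ik}}\le\sqrt m\,\|\check\eta_i-\eta_i\|+\|S_{ik}\|_{B_{ik}^{-1}}.$$
Projection does not increase the pilot error, and it caps that error at $2H$. By Lemma 3, the first term therefore exceeds $s$ with probability at most $Ke^{-cs^2}$, for every $s>0$. Storage is decided before the reward is seen, so Lemma 4 applies to the second term. Together with (4), this gives $\mathbb P(X>s)\le Ke^{Kk-cs^2}$. Integrating the tail,
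$$\mathbb E[X^2\,\mathbb I(X\ge k)]\le Ke^{Kk-ck^2}\le K4^{-k}.\tag{5}$$

**Step 3: Regret in the shell.** We separate three kinds of rounds.

*Rounds with $X\ge k$.* These include all rounds of shell $0$. By (3), the index of every arm is within $(X+k)w_i\le2Xh\|y\|$ of its mean reward. Hence $\ell\le4Xh\|y\|$. Lemma 1 with $L=2^kh$, followed by (5), bounds the expected total loss by $K2^{-k}Th^3$.

*Stored rounds with $X<k$.* Every index is now an upper bound on the mean reward, and exceeds it by at most $2kw_i$. Hence $\ell\le2kw_a$. By (4), the total loss is at most $Kk^2/\epsilon_k=Kk^22^{-k/3}m$.

*Unstored rounds with $X<k$.* Here $\ell\le2k\epsilon_k$ and $\|y\|>2^{k-1}h$, so $\ell\le4k2^{-2k/3}h\|y\|$. Lemma 1 with $L=2^kh$ bounds the expected total loss by $Kk^22^{-k/3}Th^3$.

Summing the three bounds over $k\ge0$ gives $K(m+Th^3)$. $\square$

## C Proof of Theorem 2

### C.1 Upper bound

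In this subsection, constants may depend on $H$ and $\lambda_\star$. Let $V_i=\mathrm{col}(\Gamma_i)$, with orthogonal projection $P_i$. If $u\perp V_i$, then $\mathbb E[(u^\top y_i)^2\mathbb I(a^\star=i)]=0$. Hence $y_{a^\star}\in V_{a^\star}$ almost surely.

By Cauchy–Schwarz, the tail bound for $\|y\|$, and $\mathbb P(g\le\gamma)\le NC\gamma$, there is $\gamma=\gamma(H,\lambda_\star)>0$ such that
$$\mathbb E\big[\|y\|^2\,\mathbb I(g\le\gamma\text{ or }\|y\|>1/\gamma)\big]\le\lambda_\star/2 .$$
Put $O_i=\{a^\star=i,\ g>\gamma,\ \|y\|\le1/\gamma\}$. Then $\mathbb E[y_iy_i^\top\mathbb I(O_i)]\succeq\lambda_\star P_i/2$.

**Step 1: Clear rounds.** Let $E_k$ be the event that $\max_i\|\check\eta_i-\eta_i\|\le\gamma_k$ in epoch $k$. Each pilot uses at least $\frac23k^{3/2}$ samples, so Lemma 3 gives $\mathbb P(E_k^c)\le Ke^{-ck^{5/4}}$.

On $E_k$, each estimated difference between two arms has error at most $2\gamma_k\|y\|$. So a round that is clear for $i$ has $a^\star=i$, and a regular round with $g>4\gamma_k$ is clear for $a^\star$.

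**Step 2: Recovering the spans.** Let $k\ge2$ be large enough that $4\gamma_{k-1}<\gamma$. Let $F_k$ be the event that, for all $i$,
$$\sum y_iy_i^\top\mathbb I(O_i)\succeq2^{k-3}\lambda_\star P_i,$$
where the sum is over the regular rounds of epoch $k-1$. By Lemma 2, $\mathbb P(F_k^c)\le Ke^{-c2^k}$.

Set $\mathcal G_k=E_{k-1}\cap E_k\cap F_k$. On this event, Step 1 shows that the matrices used in epoch $k$ satisfy
$$\mathrm{col}(G_i)=V_i,\qquad G_i\succeq2^{k-3}\lambda_\star P_i .$$
It follows that $\bar\eta_i=P_i\eta_i+G_i^+S_i$, where $S_i=\sum y_i\zeta_i$ is summed over the rounds defining $G_i$. Whether a round is clear is decided before its reward is seen. Thus $S_i$ is a sum of martingale differences, and $\mathbb E\|S_i\|^2\le2^{k-1}R^2\,\mathbb E\|y\|^2$. With $e_k=\max_i\|G_i^+S_i\|$, we obtain
$$\mathbb E[e_k^2\,\mathbb I(\mathcal G_k)]\le K2^{-k}.\tag{6}$$

**Step 3: Regret in an epoch.** Both $\mathcal G_k$ and $e_k$ are determined before the regular rounds of epoch $k$. On $\mathcal G_k$, clear rounds have no loss. In the other regular rounds, the optimal arm passes the span test, and every arm that passes has prediction error at most $e_k\|y\|$. So $\ell\le2e_k\|y\|$.

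Choose $L=K\sqrt k$ such that $\mathbb E[\|y\|\mathbb I(\|y\|>L)]\le2^{-k}$. By Lemma 1 and (6), each regular round has
$$\mathbb E\ell\le4NCL\,\mathbb E[e_k^2\mathbb I(\mathcal G_k)]+2c_\eta2^{-k}+2c_\eta\mathbb E\|y\|\,\mathbb P(\mathcal G_k^c)\le K\sqrt k\,2^{-k}.$$
The regular rounds of epoch $k$ therefore cost at most $K\sqrt k$, and so do its forced pulls. The initial epochs excluded in Step 2 cost at most $K$. At most $1+\log_2T$ epochs begin by time $T$, and summing over them proves (a). $\square$

### C.2 Lower bound

We first check that Instance II is admissible for every $\theta\in[0,1]$. We have $\mathbb E\,n(U)=3$ and $\mathbb Ee^{n(U)/6}<2$. The coordinates of $z_i$ are symmetric and bounded by $\sqrt{n(U_i)}$, so they are $\sqrt6$-sub-Gaussian. We may thus take $c_y=3$, $c_\eta=2$, and $R_2=4$, while $\lambda_m=1/6$.

Let $M=8+\|z_2\|$. Then $M$ is independent of arm 1, $\mathbb EM<11$, and $\|y\|\le\sqrt{n(U_1)}\,M$. There are two cases.

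- If $\xi_1=\xi_1'=0$, then $\Delta=\sigma_1\sqrt{n(U_1)}\,(\theta-U_1)$. So $g\le u$ forces $|\theta-U_1|\le uM$, which has probability at most $22u$.
- Otherwise, one of $\xi_1,\xi_1'$ is uniform on the square, and $\Delta$ has density at most $1/2$ given $z_1,z_2$. So $g\le u$ has probability at most $u\,\mathbb E[\sqrt{n(U_1)}\,M]\le22u$.

In particular, ties have probability zero. The law of $y$ is symmetric, and $y\mapsto-y$ exchanges the optimal arms. Hence $p_1=p_2=1/2$ and $\Gamma_i=\frac12\mathbb Ey_iy_i^\top\succeq I/6$. Assumption 1 holds with $C=44$.

Now fix a policy. We construct nested closed intervals $J_k$ of length $3^{-k}$, each of which survives step $k$ of the Cantor construction. Start from $J_2=[0,1/9]$.

For $k\ge3$, let $\theta_k$ be the midpoint of $J_{k-1}$. Let *block $k$* consist of the $8\cdot9^{k-3}$ rounds with $9^{k-3}<t\le9^{k-2}$. For $t$ in this block, define
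$$F_t=\big\{\xi_1(t)=\xi_1'(t)=0,\ \ \sigma_1(t)=1,\ \ |U_1(t)-\theta_k|\le3^{-k}/4\big\}.$$
Then $\mathbb P(F_t)=3^{-k}/16$. On $F_t$, the point $U_1(t)$ lies in the middle third of $J_{k-1}$, so $\Delta=\sqrt k\,(\theta-U_1(t))$.

Let $q_k$ be the average over block $k$ of $\mathbb P_{\theta_k}(a(t)=1\mid F_t)$. If $q_k\ge1/2$, let $J_k$ be the left third of $J_{k-1}$ and put $b=1$. Otherwise let $J_k$ be the right third and put $b=2$. In either case, for every $\theta\in J_k$, pulling arm $b$ on $F_t$ loses at least $\sqrt k\,3^{-k}/4$.

For such $\theta$ we have $|\theta-\theta_k|\le\frac32 3^{-k}$. Since $\mathbb E[2\xi_1'+z_1]_2^2=\frac23+3<4$,
$$D_{9^{k-2}}\le2\cdot9^{k-2}\cdot\tfrac94\,9^{-k}=\tfrac1{18}.$$
By Lemma 5, the average over the block of $\mathbb P_\theta(a(t)=b\mid F_t)$ is at least $\frac12-\frac16=\frac13$. So, for every $\theta\in J_k$, the expected regret in block $k$ is at least
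$$8\cdot9^{k-3}\cdot\frac{3^{-k}}{16}\cdot\frac13\cdot\frac{\sqrt k\,3^{-k}}4=\frac{\sqrt k}{24\cdot9^3}.$$

The unique point $\theta\in\bigcap_kJ_k$ satisfies this bound in every block. Summing over $3\le k\le2+\log_9T$ proves (b). $\square$

## D Proof of Theorem 3

Take Instance III, where $\Delta$ is the sum of the first coordinates of the four draws. If no draw is active, then $\Delta=4$. If $j\ge1$ draws are active, with uniform variables $U^{(1)},\dots,U^{(j)}$, then almost surely
$$\Delta=-4(j-1)-2\sum_{l\le j}U^{(l)}<0.\tag{7}$$
Thus $p_1=(4/5)^4>0.4$ and $p_2>0.5$. Also, $\mathbb P(|\Delta|\le u)\le u/2$ and $\|y\|\le15$, so Assumption 1 holds with $C=19$. We have $\lambda_m=1/10$, and may take $c_y=R_2=6$ and $c_\eta=1$. The instance belongs to $\mathcal M(150)$.

If $[y_1]_2\ne0$, then some draw is active and arm 1 is suboptimal. By (7), $[y_1]_2^2\le2\sum_lU^{(l)}\le|\Delta|$. Summing over the pulls of arm 1 proves (2).

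Fix $v>0$ and a large $T$. Constants may now depend on $v$.

**Step 1: Two likely events.** Let $Q$ be the event that the first $\lfloor T/2\rfloor$ rounds contain at least $T/100$ rounds of each of the following kinds:

- no draw is active;
- both draws of arm 1 are active, and neither draw of arm 2 is.

These kinds have probabilities $256/625$ and $16/625$, so $\mathbb P(Q^c)\le2e^{-cT}$. Arm 1 is optimal in the first kind and arm 2 in the second. In both, the optimal arm has observation $(2,0)$, and a mistake costs at least $4$.

Let $W_t$ be the event that $\|\widehat\eta_i(t)-\eta_i\|_{B_i(t)}\le K\sqrt{\log T}$ for $i=1,2$. The observations are bounded, and regularization adds at most $\|\eta_i\|=1$ to this norm. So, for a suitable $K$, Lemma 4 gives $\mathbb P(\bigcap_{t\le T}W_t)\ge1-2T^{-2}$.

For $T/2<t\le T$, define
$$\mathcal G_t=Q\cap W_t\cap\{\mathrm{Regret}(t-1)\le T^{1/3}-1\}.$$
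This event is determined by the rounds before $t$.

**Step 2: The samples.** On $\mathcal G_t$, each arm has been pulled with observation $(2,0)$ at least $T/100-T^{1/3}/4\ge T/200$ times. Hence $B_i(t)\succeq\mathrm{diag}(T/50,1)$. Together with (2), this gives
$$[B_i(t)^{-1}]_{11}\le\frac{50}T,\qquad[B_1(t)^{-1}]_{22}\ge\frac1{[B_1(t)]_{22}}\ge T^{-1/3}.$$

Condition on a past in $\mathcal G_t$. The first coordinate of $\widetilde\eta_i(t)-\eta_i$ is Gaussian, with mean $\mathcal O(\sqrt{\log T/T})$ and variance $\mathcal O(1/T)$. For large $T$, these coordinates for both arms are at most $T^{-2/5}$ in absolute value, with probability at least $0.9$.

Put $s=vT^{-1/6}/2$. The Gaussian variable $[\widetilde\eta_1(t)]_2$ has standard deviation at least $2s$. Whatever its mean, its absolute value exceeds $s$ with probability at least $1-1/\sqrt{2\pi}>0.6$. So both properties of the samples hold with probability at least $1/2$.

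**Step 3: A costly round.** Fix samples with both properties. Suppose that exactly one draw of round $t$ is active, that it belongs to arm 1, that its sign $\sigma$ agrees with that of $[\widetilde\eta_1(t)]_2$, and that $s/8\le\sqrt U\le s/4$. The draws are independent of the samples, so this has probability $3s^2/625$.

In that case $y_1=(-2-2U,\sigma\sqrt U)$ and $y_2=(2,0)$. For large $T$,
$$y_1^\top\widetilde\eta_1(t)-y_2^\top\widetilde\eta_2(t)\ge\sqrt U\big(s-2\sqrt U\big)-6T^{-2/5}\ge\frac{s^2}{16}-6T^{-2/5}>0 .$$
Thompson sampling therefore pulls arm 1 and loses $2U\ge s^2/32$.

**Step 4: Accumulation.** Let $I_t=1$ if $\mathcal G_t$ fails or $\ell(t)\ge s^2/32$, and let $I_t=0$ otherwise. By Steps 2 and 3, the conditional mean of $I_t$ given the past is at least $s^2/500$. Azuma's inequality gives
$$\sum_{T/2<t\le T}I_t\ge\frac{Ts^2}{2000},$$
except with probability $\exp(-cTs^4)\le\exp(-cT^{1/3})$.

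Suppose this inequality holds, together with $Q$ and all the $W_t$. If some $\mathcal G_t$ fails, then $\mathrm{Regret}(T)>T^{1/3}-1$. Otherwise,
$$\mathrm{Regret}(T)\ge\frac{Ts^2}{2000}\cdot\frac{s^2}{32}=\frac{v^4\,T^{1/3}}{1024000}.$$
The excluded events have total probability $\mathcal O(T^{-2})$. The almost sure statement follows from the Borel–Cantelli lemma. $\square$
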